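# Tracking Abruptly Changing Distributions with a Dikin Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** For exponential distributions on a convex body, neither the step size nor the conductance bound of the Dikin walk depends on the temperature. We ask whether the walk can then dispense with annealing. With the usual Metropolis rule it cannot: on the Euclidean ball, a sudden change to inverse temperature $b$ jams it against the boundary for $\Omega(b/d)$ steps. The obstruction lies in the acceptance rule. With the same proposal and a factorized rule, the mixing time from any point is, up to polynomial factors, the Hilbert distance from that point to the target. The cost of tracking a changing distribution becomes doubly logarithmic in the ratio of successive densities. At zero temperature the chain is a randomized affine scaling method with a fixed step size. It solves linear and semidefinite programs from every interior point, taking $O(d\nu\log(1/\epsilon))$ expected steps from the analytic center.

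## 1. Introduction

Let $\mathcal K\subset\mathbb R^d$ be a convex body with a $\nu$-self-concordant barrier $F$. For $\theta\in\mathbb R^d$, define a probability measure on $\mathcal K$ by
$$\frac{d\mu_\theta}{dx}=\frac{e^{-s_\theta(x)}}{Z_\theta},\qquad s_\theta(x)=\langle\theta,x\rangle-\min_{u\in\mathcal K}\langle\theta,u\rangle .$$
Narayanan and Rakhlin [18] showed that the Dikin walk of Kannan and Narayanan [9] can follow a sequence $\mu_t=\mu_{\theta_t}$ of such measures. If $\beta_t$ bounds both $d\mu_t/d\mu_{t-1}$ and its reciprocal, then $O(d^3\nu^2\log(\beta_t/\epsilon))$ steps in round $t$ maintain accuracy $\epsilon$. Their analysis is scale-free, in that one step size and one conductance bound serve every $\theta$.

However, $\log\beta_t$ is linear in the size of the jump $\theta_t-\theta_{t-1}$, so low temperatures are reached in [18] by annealing. If the chain is equally good at all temperatures, is the schedule needed? What happens after a *quench*, when the target jumps by an arbitrary amount and the walk simply keeps running?

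The answer depends on the acceptance rule. For the Metropolis rule, the dependence on $\log\beta_t$ in [18] is sharp (Theorem 6). For a rule that tests the geometry and the potential separately, it improves to $\log\log\beta_t$ (Theorem 9). The mixing time of this second chain from every starting point is governed by a Hilbert distance (Theorem 8). The chain also works at temperature zero (Theorem 10).

Sampling with barriers has become much faster since [18]. Chen and Kook [4] obtain $\tilde O(d^2)$ warm-start mixing for exponential distributions on polytopes. Bounds of this kind grow at least like the logarithm of the warmness, which after a quench is linear in the inverse temperature. Cold starts are handled by cooling, as in Kalai and Vempala [8], Kook and Vempala [11], and Gu, Shi, Tian and Yang [7]. To our knowledge, logarithmic dependence on the temperature was not known for any Dikin walk run directly on its target. Our polynomial overhead is larger than that of the cooled samplers, and we treat only linear potentials.

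For optimization, the annealing method of [18] takes $\tilde O(d^{3.5}\nu^2)$ steps. The closest schedule-free methods are those of [9] and Narayanan [17]. They walk on a projective image of $\mathcal K$ built from a target objective value, and take $\tilde O(d^2m)$ steps on a polytope with $m$ facets. Our chain takes $O(dm\log(1/\epsilon))$ steps, and only asks whether the proposed point is better than the current one.

To leading order, its mean step is Dikin's affine scaling step [6]. Deterministic affine scaling can pass near all vertices of a Klee–Minty cube [14], and can converge to a non-optimal point of a semidefinite program [16]. Polynomial variants such as [21] change the search direction. Here the repair comes from noise and rejection.

The ingredients of our rule are known. Factorized acceptance is the delayed acceptance of [5, 1], the logistic factor is Barker's [2], and square-root balancing appears in [22]. The analysis is a drift argument in the sense of [15]. It is guided by the fact that $\nabla F$ is a local martingale under the mirror Langevin diffusion with uniform target [23]. The new step is to preserve this property approximately, uniformly in $\theta$, and to extract from it a restoring force away from the boundary.

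Section 2 sets up the geometry, and Section 3 defines the chain and states the drift inequality. Sections 4 and 5 treat tracking and optimization. Deferred proofs are in Sections 6 and 7, and Section 8 collects facts about barriers.

## 2. The Barrier and the Hilbert Metric

Write $H=D^2F$, $\langle u,v\rangle_x=H(x)[u,v]$, and $\|\cdot\|_x$, $\|\cdot\|_x^*$ for the local norm and its dual. We assume throughout that $F$ is $C^5$ and
$$|D^kF(x)[h,\dots,h]|\le\Lambda\|h\|_x^k,\qquad k=4,5. \tag{1}$$
This holds with $\Lambda=24$ for the standard barriers of linear, convex quadratic and semidefinite constraints. Every convex body has a barrier with $\nu=O(d)$ and universal $\Lambda$ (Section 8). Increasing $\nu$ if necessary, we also assume $\nu\ge\max\{1,\log d\}$. Positive constants $c,C$ depend only on $\Lambda$ and may vary between occurrences.

For interior points $x,y$, let
$$w(x,y)=\langle\nabla F(x),x-y\rangle,\qquad R(x,y)=\sup_f\frac{f(y)}{f(x)},$$
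where $f$ ranges over affine functions positive on $\operatorname{int}\mathcal K$. If the ray from $y$ through $x$ leaves $\mathcal K$ at $p$, then $R(x,y)=1+|x-y|/|p-x|$. Clearly $R(x,y)\le R(x,u)R(u,y)$. The *Hilbert metric* is
$$d_H(x,y)=\log R(x,y)+\log R(y,x).$$

**Lemma 1.** *For interior $x,y$, the quantity $w=w(x,y)$ exceeds $-\nu$, and:*

*(a)* $\|x-y\|_x\le4\nu+w$;

*(b)* $1+w/\nu\le R(x,y)\le1+\|x-y\|_x\le5\nu+w$;

*(c)* $F(x)-F(y)\le\nu\log(1+w/\nu)$;

*(d) if $x\pm u\in\mathcal K$, then $\|u\|_x\le4\nu$.*

*Proof.* We use facts (F1)–(F3) of Section 8. The tangent inequality for the concave function $e^{-F/\nu}$ gives $w>-\nu$ and (c). With $z=(x+y)/2$, (F2) gives
$$\tfrac12\|x-y\|_x-1\le\langle\nabla F(z)-\nabla F(x),z-x\rangle=-w(z,y)+\tfrac12w\le\nu+\tfrac12w .$$
This proves (a), which extends to boundary points $y$ by continuity. For (b), take $f=\nu+w(x,\cdot)$, and note that $\|p-x\|_x\ge1$. For (d), one of $w(x,x\pm u)$ is nonpositive. ∎

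Let $x_\theta$ minimize $F+s_\theta$, so that $\nabla F(x_\theta)=-\theta$. Then
$$w(x_\theta,x)=s_\theta(x)-s_\theta(x_\theta),\qquad s_\theta(x_\theta)\le\nu,\qquad\|\theta\|_x^*\le s_\theta(x). \tag{2}$$
The last inequality holds because the unit Dikin ellipsoid lies in $\mathcal K$. We also use the bound $\int s_\theta\,d\mu_\theta\le d$ of [8, Lemma 4.1].

## 3. The Factorized Chain

Let $G_x$ be the density of $\mathcal N(x,\gamma^2H(x)^{-1})$. The step size $r$ of [18] equals $\gamma\sqrt{2d}$. Put
$$A(x,z)=\log\frac{G_z(x)}{G_x(z)},\qquad\sigma(t)=\frac1{1+e^{-t}} .$$
The walk of [18] is the lazy chain that accepts $z\sim G_x$ with probability $\min\{1,e^{A(x,z)-\langle\theta,z-x\rangle}\}$ when $z\in\operatorname{int}\mathcal K$. Our kernel $\mathsf P_\theta$ acts as follows.

> Draw $z\sim G_x$. Stay at $x$ unless $z\in\operatorname{int}\mathcal K$ and $\max\{\|z-x\|_x,\|z-x\|_z\}\le\frac12$.
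>
> If these conditions hold, move to $z$ with probability
> $$\min\Big\{1,\ e^{A(x,z)},\ \tfrac12e^{A(x,z)/2}\Big\}\cdot\sigma\big(\langle\theta,x-z\rangle\big).$$

The first factor times $G_x(z)$ is symmetric in $x,z$, as is the second factor times $e^{-s_\theta(x)}$. Hence $\mathsf P_\theta$ is reversible with respect to $\mu_\theta$. It is lazy because the second factor has mean $1/2$.

The two rules differ most at low temperature. There the Metropolis rule accepts almost every downhill proposal, so the correction $A$ has no effect. The factorized rule still applies it.

### 3.1. Step Size

For a sufficiently small constant $c_0$, we require
$$\gamma\le\frac{c_0}{d\sqrt\nu},\qquad\text{and we set}\qquad N=\frac{\sqrt\nu}{\gamma}.$$
All bounds are stated in terms of $N$. **For the largest admissible step, $N=\Theta(d\nu)$.** The next two lemmas are proved in Section 7.

**Lemma 2.** *If $z\sim G_x$, then $\|z-x\|_x<1/8$ and $|A(x,z)|\le1$ with probability at least $1-C\gamma^{10}$.*

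On this event the truncation is inactive and the first factor is $\frac12e^{A/2}\ge\frac14$.

**Lemma 3.** *Let $x+h\sim\mathsf P_\theta(x,\cdot)$. There is a number $\kappa$, within constant factors of $\gamma^2/(1+\gamma\|\theta\|_x^*)$, such that for all $u\in\mathbb R^d$:*

*(i)* $\mathbb E\langle u,h\rangle_x=-\kappa\langle\theta,u\rangle+O(\gamma^2d\,\|u\|_x)$;

*(ii)* $\mathbb E\langle\nabla F(x+h)-\nabla F(x),u\rangle=-\kappa\langle\theta,u\rangle+O(\gamma^3d\,\|u\|_x)$;

*(iii)* $\mathbb E\langle u,h\rangle_x^2\ge c\gamma^2\|u\|_x^2$.

The essential point is the extra factor $\gamma$ in (ii), which holds uniformly in $\theta$.

### 3.2. Drift and Conductance

Let $M=C_1\nu N$ and $\alpha=c_1/M$, where the constants $C_1\ge5$ and $c_1\le1$ are fixed in Section 6. Given an interior point $y$ and a number $B>0$, define
$$\Psi(x)=M\log\Big(1+\frac{w(x,y)}M\Big)+F(y)-F(x)+\nu\log\Big(1+\frac{s_\theta(x)}B\Big),\qquad W=e^{\alpha\Psi}. \tag{3}$$
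The first three terms form the logarithmic divergence of Pal and Wong [20], a concave modification of the Bregman divergence. The last term is in the spirit of Karmarkar's potential [10]. Since $t\log(1+w/t)$ increases with $t\ge\nu$, Lemma 1(c) gives $\Psi\ge0$ and $W\ge1$.

**Lemma 4.** *Suppose $B\ge N$ and $s_\theta(y)\le B$. Whenever $s_\theta(x)>2B$,*
$$\mathsf P_\theta W(x)\le(1-c/N^2)\,W(x). \tag{4}$$
*If $B=N$, then (4) also holds whenever $w(x,y)>M$, and $\mathsf P_\theta W\le(1+C/N^2)W$ everywhere.*

The new rule also retains a scale-free conductance bound.

**Lemma 5.** *The conductance of $\mathsf P_\theta$ is at least $c\gamma/\nu$ for every $\theta$.*

## 4. Tracking After a Jump

### 4.1. The Metropolis Rule Jams

**Theorem 6.** *Let $\mathcal K$ be the unit ball, $F=-\log(1-|x|^2)$, and $d$ larger than an absolute constant. Run the walk of [18] for $\theta=be_1$, with its prescribed step size $r=1/d$. For all $1\le n\le cb/d$, the total variation distance between the law of $X_n$ and $\mu_\theta$ is*

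- *at least $c$, if $X_0$ is uniform on $\mathcal K$;*
- *at least $1/3$, if $X_0=x$ with $x_1=0$ and $1-|x|^2=d^{-2}$.*

*For $b=\infty$, from either start, the first coordinate stays above $-1/2$ forever with probability at least $c$.*

The jump from the uniform measure to $\mu_\theta$ has $\log\beta\le2b$. So the Metropolis walk needs $\Omega(d^{-1}\log\beta)$ steps even when given a perfect sample from the previous distribution.

### 4.2. The Factorized Rule: Main Results

Let $\Psi_\theta,W_\theta$ denote (3) with $y=x_\theta$ and $B=N$. By Lemma 4, inequality (4) holds outside
$$S_\theta=\{x:\ s_\theta(x)\le2N,\ w(x,x_\theta)\le M\}.$$
On $S_\theta$, Lemma 1(c) and (2) give $\Psi_\theta\le M\log2+4N$, so $W_\theta\le C$. Thus $\mathsf P_\theta W_\theta\le(1-c/N^2)W_\theta+C/N^2$ everywhere. Iterating, for a constant $C_*$,
$$\mathsf P_\theta^nW_\theta\le e^{-cn/N^2}W_\theta+C_*. \tag{5}$$

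**Proposition 7.** *For every $\theta$, interior $x$, and $n\ge0$,*
$$d_{TV}\big(\mathsf P_\theta^n(x,\cdot),\mu_\theta\big)\le W_\theta(x)\,e^{-cn/N^2}+e^{CN-cn/(\nu N^2)} .$$

The proof is in Section 6. Using (5) to bound the expectation of $\min\{W_\theta,k\}$, and letting first $n$ and then $k$ tend to infinity, we obtain $\int W_\theta\,d\mu_\theta\le C_*$.

Let $\tau(x,\epsilon)$ be the first $n$ at which the distance in Proposition 7 is at most $\epsilon$. Put
$$\tau_*(\epsilon)=\nu N^2\big(N+\log(1/\epsilon)\big),$$
which depends on neither $x$ nor $\theta$.

**Theorem 8.** *For every $\theta$, interior $x$, and $\epsilon\le1/4$,*
$$d_H(x,x_\theta)-C\log N\ \le\ \tau(x,\epsilon)\ \le\ CN^2\,d_H(x,x_\theta)+C\tau_*(\epsilon).$$
*Moreover,*
$$d_H(x,x_\theta)\le\log\frac{\operatorname{diam}\mathcal K}{\operatorname{dist}(x,\partial\mathcal K)}+\log\big(5\nu+s_\theta(x)\big).$$

*Proof.* Write $y=x_\theta$. The last claim follows from the chord formula for $R(x,y)$, and from Lemma 1(b) and (2) for $R(y,x)$. The same two facts give
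$$1+s_\theta(x)/N\le2R(y,x). \tag{6}$$
Hence, by Lemma 1(b,c),
$$\Psi_\theta(x)\le M\log R(x,y)+2\nu\log R(y,x)+\nu\le M\big(d_H(x,y)+1\big).$$
Proposition 7 now gives the upper bound.

For the lower bound, let $X\sim\mu_\theta$. By Markov's inequality, with probability at least $1/2$ both $s_\theta(X)\le4d$ and $\Psi_\theta(X)\le CM$. Write $w=w(X,y)$. Since $1+w/\nu\le(M/\nu)(1+w/M)$, Lemma 1(c) gives
$$\Psi_\theta(X)\ge(M-\nu)\log(1+w/M)-M .$$
On the event above we therefore have $w\le CM$, and so $d_H(X,y)\le C\log N$ by Lemma 1(b). Each step of the chain has Hilbert length at most $2\log\frac32<1$. The chain thus cannot reach this set of measure at least $1/2$ in fewer than $d_H(x,y)-C\log N$ steps. ∎

**Theorem 9.** *Let $\theta_0,\theta_1,\dots$ be any fixed sequence. Start from $\mu_{\theta_0}$ or from $x_{\theta_0}$, and in round $t$ make*
$$\tau_t\ge CN^2\log(2+\log\beta_t)+C\tau_*(\epsilon)$$
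*steps of $\mathsf P_{\theta_t}$. Then at the end of every round $t\ge1$, the law of the chain is within $\epsilon$ of $\mu_{\theta_t}$ in total variation.*

*Proof.* Write $\theta,\theta',y,y'$ for $\theta_t,\theta_{t-1},x_{\theta_t},x_{\theta_{t-1}}$. By (2),
$$w(y,y')+w(y',y)=\langle\theta-\theta',y'-y\rangle\le2\log\beta_t .$$
Both summands exceed $-\nu$, so $R(y,y')$ and $R(y',y)$ are at most $Q=6\nu+2\log\beta_t$. By Lemma 1, (6) and submultiplicativity of $R$,
$$\begin{aligned}
1+w(x,y)/M&\le R(x,y)\le Q\,R(x,y')\le QM\big(1+w(x,y')/M\big),\\
1+s_\theta(x)/N&\le2Q\,R(y',x)\le10QN\big(1+s_{\theta'}(x)/N\big),\\
F(y)-F(y')&\le\nu\log Q .
\end{aligned}$$
Therefore $W_\theta\le(QN)^CW_{\theta'}$ pointwise.

Suppose $\mathbb EW_{\theta'}\le2C_*$ at the end of round $t-1$. This holds initially, after enlarging $C_*$ if necessary. Then $\mathbb EW_\theta\le2C_*(QN)^C$ at the start of round $t$. After $\tau_t$ steps, (5) restores $\mathbb EW_\theta\le2C_*$, and Proposition 7 gives accuracy $\epsilon$. ∎

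The step size in Theorem 6 is admissible for large $d$. On that instance, changing only the acceptance rule reduces the number of steps from $\Omega(b/d)$ to $\mathrm{poly}(d)\log b$.

## 5. Application: Optimization Without Annealing

Fix an objective $\ell\ne0$. As $b\to\infty$, the logistic factor in $\mathsf P_{b\ell}$ becomes the indicator of $\langle\ell,z\rangle<\langle\ell,x\rangle$. The limiting chain $\mathsf P_{\infty\ell}$ is a memoryless, affine-invariant descent method. It needs neither the accuracy nor the optimal value.

Define $\varsigma(x)=\max_{y\in\mathcal K}w(x,y)/\nu$. This vanishes at the analytic center, and is always at most $\operatorname{diam}\mathcal K/\operatorname{dist}(x,\partial\mathcal K)$.

**Theorem 10.** *Run $\mathsf P_{\infty\ell}$ from any interior point $x$, and let $T$ be the first time that $s_\ell(X_T)\le\epsilon$. Put*
$$T_0=CN\log\Big(1+\frac{s_\ell(x)}\epsilon\Big)+CN^2\log\Big(1+\frac{\varsigma(x)}N\Big).$$
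*Then $\mathbb ET\le T_0$ and $\mathbb P[T>T_0+CN^2\log(1/\delta)]\le\delta$. The same holds if step $n$ uses $\mathsf P_{b_n\ell}$, for arbitrary $b_n\in[2N/\epsilon,\infty]$.*

*Proof.* Assume $s_\ell(x)>\epsilon$. Choose $y$ on the segment from $x$ to a minimizer, with $s_\ell(y)=\epsilon/2$. For $\theta=b\ell$ take $B=b\epsilon/2\ge N$. Then (3) does not depend on $b$, and (4) holds wherever $s_\ell>\epsilon$. By dominated convergence it also holds for $b=\infty$.

Since $W\ge1$, optional stopping gives $\mathbb Ee^{cT/N^2}\le e^{\alpha\Psi(x)}$. Also $R(y,x)=2s_\ell(x)/\epsilon$, so Lemma 1 gives
$$\Psi(x)\le M\log\big(1+\varsigma(x)/N\big)+2\nu\log\big(1+2s_\ell(x)/\epsilon\big).$$
Apply Jensen's and Markov's inequalities. ∎

From the analytic center, relative accuracy $\epsilon$ thus costs $O(d\nu\log(1/\epsilon))$ expected steps. Here $\nu=m$ for $m$ linear constraints, and $\nu=n$ for an $n\times n$ matrix inequality.

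On the ball, where we take $\nu=\log d$, the bound is within a factor $O(\log d)$ of optimal among methods that learn one bit about $\ell$ per step. Indeed, there are $(c/\epsilon)^{(d-1)/2}$ unit objectives with disjoint $\epsilon$-optimal caps. Deterministic path following, which knows $\ell$, needs fewer iterations.

## 6. Proofs

**Proof of Lemma 4.** In this proof, $c$ and $C$ do not depend on $C_1$ or $c_0$. Choose coordinates with $H(x)=I$, and set
$$v=x-y,\quad g=\nabla F(x),\quad w=\langle g,v\rangle,\quad q=\frac M{M+w},\quad U=q|v|,\quad\Gamma=B+s_\theta(x).$$
We have $|g|\le\sqrt\nu$, $0<q\le\frac54$, $|v|\le M+w$ and $|\theta|\le\Gamma$. Let $h$ be the increment of the chain. Then $|h|\le\frac12$ and $\mathbb E|h|^4\le C\gamma^4d^2$.

*The increment of $\Psi$.* The change $\Delta=w(x+h,y)-w$ satisfies
$$\begin{aligned}\Delta&=\langle\nabla F(x+h)-g,v\rangle+\langle g,h\rangle+O(|h|^2)\\&=\langle v+g,h\rangle+O\big((|v|+1)|h|^2\big).\end{aligned} \tag{7}$$
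In particular $|\Delta|\le C(M+w)$. By Lemma 3(iii) and $\gamma d\le c_0$,
$$c\gamma^2|v|^2-C\gamma^2\nu\le\mathbb E\Delta^2\le C\gamma^2(|v|^2+\nu).$$
Use convexity of $F$ and the inequality $\log(1+t)\le t-ct^2$, valid for $-1<t\le C$. We obtain
$$\Psi(x+h)-\Psi(x)\le Y:=q\Delta-\frac{c\,(q\Delta)^2}M-\langle g,h\rangle+\frac\nu\Gamma\langle\theta,h\rangle .$$
Since $|q\Delta|\le CM$, we have $|Y|\le CM$ and $\mathbb EY^2\le C\gamma^2(U^2+\nu^2)$.

Apply Lemma 3(ii) to the first term in the first line of (7), and Lemma 3(i) to the terms linear in $h$. With $D=q\langle\theta,v\rangle+\nu|\theta|^2/\Gamma$, this gives
$$\mathbb EY\le-\kappa D+\kappa(1-q)\langle\theta,g\rangle+C\gamma^3dU+C\gamma^2d\nu-\frac{c\gamma^2U^2}M. \tag{8}$$
Fix $c_1$ so small that $\alpha|Y|\le1$ and that the $U^2$ part of $\alpha\mathbb EY^2$ cancels at most half of the last term. Since $e^t\le1+t+t^2$ for $|t|\le1$, the quantity
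$$J=\frac1\alpha\Big(\frac{\mathsf P_\theta W(x)}{W(x)}-1\Big)\le\mathbb EY+\alpha\mathbb EY^2$$
also obeys the bound (8), with new constants.

*Absorbing the errors.* Let $\lambda=\gamma\sqrt\nu=\gamma^2N$. Then
$$\gamma^2d\nu\le c_0\lambda,\qquad\gamma^4d^2M\le C_1c_0^2\lambda,\qquad\kappa|\langle\theta,g\rangle|\le C\lambda .$$
Moreover $U\ge q|w|/\sqrt\nu=M|1-q|/\sqrt\nu$, so
$$\gamma^2U^2/M\ge C_1\lambda(1-q)^2.$$
Split the last term of (8) into three equal parts. By the AM–GM inequality, the first absorbs $C\gamma^3dU$ at a cost of $C\gamma^4d^2M$. The second absorbs $C\lambda|1-q|$ at a cost of $C\lambda/C_1$. Keeping the third,
$$J\le-\kappa D-cC_1\lambda(1-q)^2+C\lambda\big(C_1^{-1}+c_0+C_1c_0^2\big). \tag{9}$$
Choosing $C_1$ large and then $c_0$ small makes the last term an arbitrarily small multiple of $\lambda$.

*The cases.* Suppose $s_\theta(x)>2B$. Then $\langle\theta,v\rangle\ge s_\theta(x)-B\ge\Gamma/3$, so $D\ge0$. If $q<\frac12$, the second term of (9) gives $J\le-c\lambda$. If $q\ge\frac12$, then
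$$D\ge\frac\Gamma6+\frac{\nu|\theta|^2}\Gamma\ge c\big(N+\sqrt\nu\,|\theta|\big)=cN(1+\gamma|\theta|).$$
Hence $\kappa D\ge c\lambda$, and again $J\le-c\lambda$.

Suppose now that $B=N$. For every $x$ we have $\langle\theta,v\rangle\ge-N$, so $-\kappa D\le C\lambda$ and $J\le C\lambda$. If $w>M$, then $q<\frac12$, and (9) gives $J\le-c\lambda$ for large $C_1$.

Finally, $\alpha\lambda=c_1/(C_1N^2)$, which proves all the claims. ∎

**Proof of Lemma 5.** We follow the overlap and isoperimetry argument of [18]. Suppose $\|x-x'\|_x\le c\gamma$ with $c$ small, and $s_\theta(x)\le s_\theta(x')$. The other order is symmetric, since the two local norms are comparable.

By (F1), the Kullback–Leibler divergence between $G_x$ and $G_{x'}$ is at most $C(\gamma^{-2}+d)\|x-x'\|_x^2$. Their total variation distance is therefore at most $1/100$. The half-space $\{z:\langle\theta,z-x\rangle\le0\}$ has $G_x$-measure at least $1/2$. On its intersection with the events of Lemma 2 for $x$ and $x'$, both acceptance probabilities are at least $1/8$. Thus
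$$d_{TV}\big(\mathsf P_\theta(x,\cdot),\mathsf P_\theta(x',\cdot)\big)\le\tfrac{19}{20}.$$

If $e^{d_H(x,x')}-1\le t$, the chord formula gives $x\pm(x'-x)/t\in\mathcal K$. Lemma 1(d) then gives $\|x-x'\|_x\le4\nu t$. So the overlap bound applies with $t=c\gamma/\nu$.

Given a partition $\mathcal K=S_1\cup S_2$, let $S_i'$ consist of the points of $S_i$ that cross to the other part with probability less than $1/40$. Then $e^{d_H}-1\ge t$ on $S_1'\times S_2'$. For sets separated in this way, the isoperimetric inequality of Lovász and Vempala [13] states that
$$\mu_\theta\big(\mathcal K\setminus(S_1'\cup S_2')\big)\ge t\,\mu_\theta(S_1')\mu_\theta(S_2').$$
It follows that the left side is at least $ct\min_i\mu_\theta(S_i)$; this is immediate if some $\mu_\theta(S_i')\le\mu_\theta(S_i)/2$, and otherwise follows from the display. By reversibility, the flow from $S_1$ to $S_2$ is at least $1/80$ of the left side. ∎

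**Proof of Proposition 7.** By (4), the chain fails to reach $S_\theta$ within $n/3$ steps with probability at most $W_\theta(x)e^{-cn/N^2}$. By Lemma 2, each subsequent step moves with probability at least $1/20$. As in [17], we use the first move as a warm start. We claim that from any $u\in S_\theta$, its law has density at most $e^{CN}$ with respect to $\mu_\theta$.

Let $y=x_\theta$. Lemma 1(a) gives $\|u-y\|_u\le2M$, so $u+(u-y)/(2M)\in\mathcal K$. If $\|e\|_y\le1$, then $y\pm e\in\mathcal K$, and convexity gives $u\pm e/(2M+1)\in\mathcal K$. By Lemma 1(d),
$$H(u)\preceq(12\nu M)^2H(y).$$
Next, Lemma 1(a) and (2) give $s_\theta(z)\ge\|z-y\|_y-4\nu$. Integrating,
$$Z_\theta\le e^{4\nu}(Cd)^d\det H(y)^{-1/2}.$$
Finally, (2) shows that every $z$ reachable from $u$ in one step has $s_\theta(z)\le3N$. The density in question is therefore at most
$$20\,\gamma^{-d}\det H(u)^{1/2}\,e^{3N}Z_\theta\le N^{Cd}e^{CN}.$$
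This proves the claim, because $d\log N=d\log d+d\log(N/d)\le2N$.

A lazy reversible chain with conductance $\Phi$, started from a density at most $K$ relative to its stationary law, is within $\sqrt K(1-\Phi^2/2)^k$ of that law after $k$ steps [12]. Here $\Phi^2\ge c/(\nu N^2)$ by Lemma 5. Allot $n/3$ steps each to reaching $S_\theta$, making the first move, and mixing. The strong Markov property completes the proof. ∎

**Proof of Theorem 6.** Here $\gamma^2=1/(2d^3)$, and Lemma 2 applies for large $d$. Norms in this proof are Euclidean. Write $\delta=1-|x|^2$ and $\varphi(x)=\sqrt\delta$. The matrix $H(x)^{-1}$ has eigenvalue $\delta/2$ on $x^\perp$, and eigenvalue $\delta^2/(2+2|x|^2)$ along $x$.

Consider a point with $|x_1|\le\frac12$ and $\varphi\le\gamma d/32$, and let $h$ be the proposed increment. The standard deviation of $h_1$ lies in $[\gamma\varphi/2,\gamma\varphi]$, and $|\operatorname{Cov}(\langle x,h\rangle,h_1)|\le\gamma^2\delta^2/4$. Define $\zeta=(2\langle x,h\rangle+|h|^2)/\delta$, so that $\varphi(x+h)=\varphi\sqrt{1-\zeta}$. Then $\mathbb E\zeta^2\le C\gamma^2$. Symmetry for the quadratic term and Gaussian regression for the linear term give
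$$\mathbb E[\zeta\mathbf 1_{h_1<0}]\ge\frac{\gamma^2(d-1)}4-\gamma\varphi\ge\frac{\gamma^2d}8 .$$

Let $a$ be the Metropolis acceptance probability. On the event of Lemma 2, $|a-\mathbf 1_{h_1<0}|\le e^{1-b|h_1|}$. Hence
$$\mathbb E(a-\mathbf 1_{h_1<0})^2\le\frac C{b\gamma\varphi}+C\gamma^{10}.$$
Using laziness, $\sqrt{1-\zeta}\le1-\zeta/2$, Cauchy–Schwarz and AM–GM,
$$\begin{aligned}\mathbb E\varphi(X_1)-\varphi\le-\frac\varphi4\,\mathbb E[a\zeta]&\le-\frac{\gamma^2d\,\varphi}{32}+C\sqrt{\frac{\gamma\varphi}b}+C\gamma^6\varphi\\&\le-\frac{\gamma^2d\,\varphi}{64}+\frac C{b\gamma d}.\end{aligned}$$
The first coordinate moves by at most $\gamma\varphi$ in expected absolute value. So, while the chain stays in the region under consideration, the nonnegative process
$$L_n=\frac{64\,\varphi(X_n)}{\gamma d}+\sum_{k=1}^n|\langle e_1,X_k-X_{k-1}\rangle|$$
has drift at most $C/(b\gamma^2d^2)\le Cd/b$.

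Suppose $|\langle e_1,X_0\rangle|\le\frac14$ and $L_0\le\frac1{16}$. The chain then stays in that region until $L$ reaches $\frac14$. By optional stopping, this happens by time $n$ with probability at most $\frac14+Cnd/b\le\frac12$.

The stated point satisfies the initial condition for large $d$. A uniform point satisfies it with probability bounded below by an absolute constant. Indeed, $L_0\le\frac1{16}$ means $\delta\le2^{-21}/d$, which has probability at least $1-e^{-2^{-22}}$, and the direction is independent of $\delta$.

On the other hand, Markov's inequality gives $\mu_\theta(x_1\ge-\frac12)\le2d/b$. Since $1\le n\le cb/d$, this is as small as needed. For $b=\infty$, the stopped process is a supermartingale and the bound holds for all times. ∎

## 7. Expansion of the Transition Kernel

By affine invariance, take $x=0$ and $H(0)=I$. In this section $h=\gamma\xi$ is the *proposal*, with $\xi\sim\mathcal N(0,I)$. Write $Y=O_2(t)$ if $\mathbb E[Y^2\mathbf 1_{|h|\le1/2}]\le Ct^2$.

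A cubic form with bounded operator norm has mean zero at $\xi$, and gradient $O(|\xi|^2)$. By the Gaussian Poincaré inequality, **such a form is $O_2(d)$**.

Let $V=\frac12\log\det H$ and $T_u=D^3F(0)[u,\cdot,\cdot]$. By (1), (F1) and polarization, on $|h|\le\frac12$ the derivatives of $F$ of orders 2 to 5 have operator norm at most $C$. Those of $V$ of orders 1 to 3 have operator norm at most $Cd$. We have
$$\begin{aligned}A&=V(h)-\tfrac12(H(h)-I)[\xi,\xi],\\ \partial_uA&=\partial_uV(h)-\tfrac12D^3F(h)[u,\xi,\xi]-\gamma^{-1}(H(h)-I)[u,\xi],\end{aligned}$$
where derivatives are taken in $h$. Hence $|\nabla A|\le C(d+|\xi|^2)$. Taylor expansion gives
$$A=\tfrac\gamma2\big(\operatorname{tr}T_\xi-\xi^\top T_\xi\xi\big)+O\big(\gamma^2(d+|\xi|^2)^2\big)$$
and
$$\begin{aligned}\partial_uA={}&\tfrac12\operatorname{tr}T_u-\tfrac32\xi^\top T_u\xi+\gamma\big(D^2V(0)[u,\xi]-D^4F(0)[u,\xi,\xi,\xi]\big)\\&+O\big(\gamma^2(d+|\xi|^2)^2|u|\big).\end{aligned}$$
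Since $\gamma d\le1$, for a fixed vector $u$ and a fixed matrix $Q$ it follows that
$$A=O_2(\gamma d),\qquad\partial_uA=\tfrac12\operatorname{tr}T_u-\tfrac32\xi^\top T_u\xi+O_2(\gamma d|u|), \tag{10}$$
$$\langle\nabla A,Q\xi\rangle=O_2(d\|Q\|). \tag{11}$$
For (11), substitute $u=Q\xi$ in the expansion. The first term is a linear form of norm $O(d\|Q\|)$, and the second is a cubic form of norm $O(\|Q\|)$. The rest is $O_2\big((\gamma d^2+\gamma^2d^{5/2})\|Q\|\big)$.

**Proof of Lemma 2.** Let $L=\log(1/\gamma)$. Choose $\rho=C\sqrt{d+L}$ so that $\mathbb P[|\xi|>\rho-2]\le\gamma^{10}$. Then $\gamma\rho<1/8$, and on $|\xi|\le\rho$ the function $A$ is Lipschitz in $\xi$ with constant $\eta=C\gamma(d+L)$.

Because $\nu\ge\log d$ and $\gamma\sqrt{\log(1/\gamma)}$ increases for small $\gamma$, we have $\gamma d\sqrt L\le c_0\sqrt{2+\log(1/c_0)}$. So $\eta\sqrt L$ tends to zero with $c_0$, uniformly in $d$ and $\nu$.

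Extend $A$ from this ball to an $\eta$-Lipschitz function on $\mathbb R^d$. By (10), its median lies in $[-\frac12,\frac12]$. By Gaussian concentration, its absolute value exceeds $1$ with probability at most $2e^{-1/(8\eta^2)}\le2\gamma^{10}$. ∎

**Proof of Lemma 3.** Rotate so that $\theta$ is parallel to $e_1$, and let $\mathcal E$ be the event of Lemma 2. Write $a(h)$ for the first acceptance factor, including the truncation, and $\pi(h)=\sigma(-\langle\theta,h\rangle)$ for the second. The expectations in the lemma have the form $\mathbb E[a\pi Y]$. Since $\pi(h)+\pi(-h)=1$,
$$\mathbb E[\pi Y]=\tfrac12\mathbb EY\qquad\text{for every even }Y. \tag{12}$$
Part (iii) follows from (12), Lemma 2, and the bound $a\ge\frac14$ on $\mathcal E$.

Let $\omega=a\chi$, where $\chi$ is a cutoff with bounded gradient, equal to $1$ on $|h|\le\frac18$ and to $0$ on $|h|\ge\frac14$. The truncation is inactive on $|h|\le\frac14$, so $\omega$ is Lipschitz. On $\mathcal E$,
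$$\omega=a=\tfrac12e^{A/2},\qquad\nabla\omega=\tfrac12\omega\nabla A .$$
On the support of $\omega$ we have $|\xi|\le\gamma^{-1}$ and $|\nabla\omega|+|\nabla A|\le C\gamma^{-2}$. Thus replacing $a$ by $\omega$, or $\nabla\omega$ by $\frac12\omega\nabla A$, changes each expectation below by $O(\gamma^7|u|)$. We absorb these errors without further mention.

Gaussian integration by parts gives
$$\mathbb E[\omega\pi\langle u,h\rangle]=-\kappa\langle\theta,u\rangle+\frac{\gamma^2}2\mathbb E[\omega\pi\,\partial_uA],\qquad\kappa:=\gamma^2\,\mathbb E\big[\omega\,\sigma'(\gamma|\theta|\xi_1)\big]. \tag{13}$$
By (10), $\partial_uA=O_2(d|u|)$, which proves (i).

*The size of $\kappa$.* The upper bound follows from $\omega\le1$. For the lower bound, use the notation of the previous proof. With probability at least $1/2$ we have $|\xi_1|\le1$, $|\xi|\le\rho-2$ and $|A|\le\frac12$. Since $\eta\le\frac14$, such a point remains in $\mathcal E$ when $\xi_1$ is replaced by any value in $[-1,1]$. So $\mathcal E$ contains a product $[-1,1]\times\mathcal E'$ with $\mathbb P[\mathcal E']\ge\frac12$, and
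$$\kappa\ge\frac{\gamma^2}8\,\mathbb E\big[\sigma'(\gamma|\theta|\xi_1)\mathbf 1_{|\xi_1|\le1}\big]\ge\frac{c\gamma^2}{1+\gamma|\theta|}.$$

*Part (ii).* By Taylor expansion and the bound on cubic forms,
$$\langle\nabla F(h)-\nabla F(0),u\rangle=\langle u,h\rangle+\tfrac{\gamma^2}2\xi^\top T_u\xi+O_2(\gamma^3d|u|).$$
Combining this with (13) and (10), the left side of (ii) equals
$$-\kappa\langle\theta,u\rangle-\frac{\gamma^2}4\mathbb E\big[\omega\pi\,(\xi^\top T_u\xi-\operatorname{tr}T_u)\big]+O(\gamma^3d|u|).$$
It remains to show that the last expectation is $O(\gamma d|u|)$. Write $T_u=Q+Q'$, where $Q$ is $T_u$ with its first row and column set to zero.

Since $\pi$ depends only on $\xi_1$, we have $\langle\nabla\pi,Q\xi\rangle=0$. Integration by parts and (11) give
$$\mathbb E\big[\omega\pi(\xi^\top Q\xi-\operatorname{tr}Q)\big]=\gamma\,\mathbb E\big[\pi\langle\nabla\omega,Q\xi\rangle\big]=O(\gamma d|u|).$$
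The matrix $Q'$ has rank at most two. Hence $Y=\xi^\top Q'\xi-\operatorname{tr}Q'$ is even and centered, with $\mathbb EY^2\le C|u|^2$. By (12), $\mathbb E[\pi Y]=0$. By (10) and Lemma 2, $\mathbb E(\omega-\frac12)^2\le C\gamma^2d^2$. Therefore
$$\mathbb E[\omega\pi Y]=\mathbb E\big[(\omega-\tfrac12)\pi Y\big]=O(\gamma d|u|).\qquad∎$$

## 8. Facts About Barriers

A convex function $F$ on $\operatorname{int}\mathcal K$ that tends to infinity at the boundary is a $\nu$-self-concordant barrier if $|D^3F(x)[h,h,h]|\le2\|h\|_x^3$ and $\|\nabla F(x)\|_x^*\le\sqrt\nu$. We used three standard consequences [19, §§4.1–4.2].

- **(F1)** If $t=\|h\|_x<1$, then $x+h\in\operatorname{int}\mathcal K$ and $(1-t)^2H(x)\preceq H(x+h)\preceq(1-t)^{-2}H(x)$.
- **(F2)** $\langle\nabla F(z)-\nabla F(x),z-x\rangle\ge\|z-x\|_x^2/(1+\|z-x\|_x)$.
- **(F3)** The function $e^{-F/\nu}$ is concave.

For logarithmic barriers of linear, convex quadratic and semidefinite constraints, $F(x+th)=F(x)-\sum_i\log(1+t\lambda_i)$ with real $\lambda_i$. Thus
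$$|D^kF(x)[h,\dots,h]|\le(k-1)!\,\Big(\sum_i\lambda_i^2\Big)^{k/2},$$
which is (1) with $\Lambda=24$.

The entropic barrier [3] of an arbitrary convex body has $\nu=O(d)$. The derivatives of its Fenchel conjugate are cumulants of log-concave measures, so they satisfy (1) with a universal constant. Differentiating the inverse of the gradient map transfers these bounds to the barrier itself.

## References

1. M. Banterle, C. Grazian, A. Lee, C. P. Robert. Accelerating Metropolis–Hastings algorithms by delayed acceptance. arXiv:1503.00996.
2. A. A. Barker. Monte Carlo calculations of the radial distribution functions for a proton–electron plasma. *Aust. J. Phys.*, 1965.
3. S. Bubeck, R. Eldan. The entropic barrier: a simple and optimal universal self-concordant barrier. *COLT*, 2015.
4. Y. Chen, Y. Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566.
5. J. A. Christen, C. Fox. Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.*, 2005.
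6. I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Dokl. Akad. Nauk SSSR*, 1967.
7. A. Gu, B. Shi, K. Tian, H. Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775.
8. A. T. Kalai, S. Vempala. Simulated annealing for convex optimization. *Math. Oper. Res.*, 2006.
9. R. Kannan, H. Narayanan. Random walks on polytopes and an affine interior point method for linear programming. *Math. Oper. Res.*, 2012.
10. N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 1984.
11. Y. Kook, S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. arXiv:2307.12943.
12. L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 1993.
13. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.
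14. N. Megiddo, M. Shub. Boundary behavior of interior point algorithms in linear programming. *Math. Oper. Res.*, 1989.
15. S. Meyn, R. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge, 2009.
16. M. Muramatsu. Affine scaling algorithm fails for semidefinite programming. *Math. Program.*, 1998.
17. H. Narayanan. Randomized interior point methods for sampling and optimization. arXiv:0911.3950.
18. H. Narayanan, A. Rakhlin. Efficient sampling from time-varying log-concave distributions. arXiv:1309.5977.
19. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
20. S. Pal, T.-K. L. Wong. Exponentially concave functions and a new information geometry. *Ann. Probab.*, 2018.
21. J. Renegar, M. Sondjaja. A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734.
22. G. Zanella. Informed proposals for local MCMC in discrete spaces. *J. Amer. Statist. Assoc.*, 2020.
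23. K. S. Zhang, G. Peyré, J. Fadili, M. Pereyra. Wasserstein control of mirror Langevin Monte Carlo. *COLT*, 2020.
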